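# Learning Polytopes under Arbitrary Distributions in Time $2^{\tilde O(\sqrt n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an intersection of polynomially many halfspaces in $\mathbb R^n$ can be PAC-learned in time $2^{\tilde O(\sqrt n)}$. The distribution is arbitrary, and we assume no margin, no moment condition and no bound on the weights. Up to logarithmic factors, the exponent matches the known statistical query lower bound. The main obstacle is that the distance from a random point to a facet can spread over arbitrarily many scales. We show that all but a polylogarithmic number of these scales can be removed together, unless an inexpensive reweighting of the data already makes progress.

## 1 Introduction

How long does it take to learn a simplex from labeled random points? When the points are uniform in the simplex, polynomial time suffices [AGR13, And17], which settles a question of [FJK96]. That algorithm depends on the exact moments of the distribution. The problem behind it, also discussed in [And17, Chapter 3], is to learn an intersection of halfspaces when nothing is known about the distribution. Exhaustive search takes exponential time. We know of no published algorithm with running time $2^{n^{1-c}}$, $c>0$, even for the $n+1$ halfspaces of a simplex.

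### 1.1 Main result

We use a random access machine with exact real arithmetic. It can take square roots and exponentials, draw uniform and Gaussian variables, and diagonalize a symmetric matrix in polynomial time. We do not analyze bit complexity.

**Theorem 1 (Learning polytopes).** There are an absolute constant $C$ and an algorithm with the following guarantee. It receives $k,\epsilon,\delta$ and samples from any distribution on $\mathbb R^n$, labeled by an intersection of $k$ closed halfspaces. With probability at least $1-\delta$ it outputs an intersection of halfspaces with error at most $\epsilon$. Its time and sample complexity are
$$\exp\big(C\sqrt n\,\log^C(3nk)\big)\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta)).$$

The output may have more than $k$ facets. Theorem 1 follows from a statement about one hidden halfspace.

**Theorem 2 (Finding a cut).** Let $P,X\subset\mathbb R^n$ be finite, let $\mu_0$ be a distribution on $X$, and put $\Gamma=\exp(C\sqrt n\log^C(3n/\alpha))$. Suppose some closed halfspace contains $P$ and misses $\mu_0$-mass at least $\alpha$. In time $\Gamma\cdot\mathrm{poly}(|P|+|X|)$ one can find, with probability at least $1/2$, a halfspace that contains $P$ and misses mass at least $1/\Gamma$.

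**Previous work.** Most algorithms restrict the distribution or the weights; see, e.g., [KOS04, Vem10]. Polynomial threshold representations cannot give Theorem 1, since two halfspaces can already require degree $\Omega(n)$ [She13].

Two recent results are closest to ours. Alman, Patel and Servedio [APS26] learn any function of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$. This is subexponential only for $k=O(\log n/\log\log n)$. Patel and Vempala [PV26] learn intersections with margin $\rho$ in time $\exp(O(\sqrt{n\log(1/\rho)\log k}))\,\mathrm{poly}(k,1/\epsilon,1/\rho)$. General halfspaces can have margin $2^{-\Omega(n\log n)}$ even on the Boolean cube. Theorem 1 removes the dependence on $\rho$. See also [Lu26] for two halfspaces, and [SAL27] for subexponential agnostic learners based on expansions into phases.

Statistical query algorithms need time $2^{\tilde\Omega(\sqrt n)}$ already for $\sqrt n$ halfspaces [KS07], and there are related lower bounds for all algorithms under lattice assumptions [KS09, Tie24].

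**Idea of the algorithm.** Let $p$ be the hidden linear form and $B=\{p<0\}$. We repeatedly reweight the data to increase the mass of $B$. A relative gain $\gamma$ may use $\tilde O(\gamma\sqrt n)$ correctly guessed bits. This is not hard when $|p|$ takes few scales (Section 5), so the task is to discard the points where $|p|$ is very large.

If a noisy observation of a point often reveals that $|p|$ is large there, then conditioning on the observation helps us. Otherwise a third moment computation locates the top scale cheaply (Section 3). There are too many scales to pay for each one. We therefore keep a list of candidates and shorten it after every step. A candidate that still contains very large values of $|p|$ has a cheaply described error, and the costs of successive errors add up to only $\tilde O(\sqrt n)$ (Section 4).

Several ingredients are borrowed. Radial isotropy with guessed Gaussian directions is from [APS26]. Covering by halfspaces that contain all positive examples and some guessed negative ones is from [PV26]. Density increments for low-rank matrices appear in [Lov16]. We also use stochastic localization [Eld13], random contractions of tensors [MSS16], spectral filtering [DKK+16], and the pruning of lists by random coordinates [KRSW18].

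## 2 Preliminaries

After adding a constant coordinate, the hidden halfspace is $\{p\ge0\}$ for a linear form $p$. After a small shift, $p\neq0$ on $X$. We assume $n\ge4$, identify linear forms with vectors, and write $B=\{x\in X:p(x)<0\}$. Let $L$ be a sufficiently large constant multiple of $\log(3n/\alpha)$, with $e^L$ an integer. Put
$$\delta_0=e^{-4L},\qquad \kappa=L^{-7},\qquad \eta=L^{-37},\qquad \Lambda=e^{3L^2}.$$
The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $L$.

**Guessing.** We can *guess* an object *at cost $b$* if a randomized procedure that does not know $p$ outputs it with probability at least $e^{-b}$. All procedures run in time $e^{\tilde O(\sqrt n)}\mathrm{poly}(|P|+|X|)$. Costs of successive guesses add. Choosing a case, a dyadic parameter or a number of steps costs $\tilde O(1)$, and we do so without comment.

We often guess a noisy copy of an unknown vector $z$. An event with probability at least $1/2$ under $N(z,s^2I)$ has probability at least $\frac14e^{-\|z\|^2/s^2}$ under $N(0,s^2I)$, by Cauchy–Schwarz. So a typical sample of $N(z,s^2I)$ costs $\|z\|^2/s^2+2$.

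Linear programs with $n$ variables and $N$ constraints take expected time $O(n^2N)+e^{O(\sqrt{n\log n})}$ in our model [Cla95, MSW96].

**Radial isotropy.** We use the following result of [DTK23], as stated in [APS26, Theorem 8]. Given a multiset $S\subset\mathbb R^n\setminus\{0\}$ and $\zeta\in(0,1)$, a randomized algorithm running in time $\mathrm{poly}(|S|n/\zeta)$ finds a subspace $V$ containing at least a $\dim V/n$ fraction of $S$. It also finds an invertible map $A$ on $V$ such that the second moment matrix of $Ax/\|Ax\|$, $x\in S\cap V$, has all eigenvalues in $(1\pm\zeta)/\dim V$.

**Lemma 3.** Given a distribution $\mu_1$ on $X$, we can guess at cost $O(L)$ a distribution $\mu\le e^{O(L)}\mu_1$ with $\mu(B)\ge\mu_1(B)-\delta_0$. We also obtain coordinates on the span of its support, and a positive rescaling of each point, such that
$$\mathbb E_\mu xx^T=I_m,\qquad \|x\|^2\in(1\pm\delta_0)m.\tag{1}$$

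*Proof.* Round the weights down to multiples of $\delta_0/(2|X|)$. Repeatedly apply the result above with $\zeta=\delta_0/2$ and remove the points of $V$, until mass less than $\delta_0/2$ remains. Each piece has mass at least $\delta_0/(2n)$, and in some piece $B$ has density at least $\mu_1(B)-\delta_0$. Guess that piece and whiten it. ∎

In Sections 3 and 4, $\mu$ satisfies (1) and $X$ is its support. In particular $1/2\le\|x\|^2\le2n$.

**Gaussian observations.** Let $x\sim\mu$ and $Y_s=sx+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion. The posterior of $x$ given $(Y_r)_{r\le s}$ is proportional to $\mu(x)\exp(x\cdot Y_s-s\|x\|^2/2)$. Let $c_s$ be its mean. We use two standard facts.

* The process $\mathsf W_s=Y_s-\int_0^sc_r\,dr$ is a Brownian motion in the filtration of $Y$, and $d\,\mathbb E[g\mid Y_s]=\mathrm{Cov}(g,x\mid Y_s)\cdot d\mathsf W_s$ [LS01]. Hence
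$$\int_0^t\mathbb E\|\mathrm{Cov}(g,x\mid Y_s)\|^2ds\le\mathbb Eg^2.\tag{2}$$
* If $A_j(s)$ are adapted symmetric matrices of order at most $n$ with $\sum_jA_j^2\preceq I$, then
$$\Pr\Big[\Big\|\int_0^t\sum_jA_j\,d\mathsf W_j\Big\|>r\Big]\le2ne^{-r^2/2t}.\tag{3}$$
This follows by applying Itô's formula and the Golden–Thompson inequality to the trace exponential. For constant $A_j$ it is the Gaussian series bound of [Tro12].

## 3 Locating a tail with the third moment

Suppose a nonnegative function is large on a set of mass $\varepsilon$. The next lemma finds a set of comparable mass that meets it substantially.

**Lemma 4.** Let $\omega:X\to[0,1]$, $F:X\to\mathbb R$, $a\ge1/4$, $t\in[1/n,1]$ and $\varepsilon\ge(aL)^{-2}$ be known. Suppose an unknown vector $\Delta$ with $\|\Delta\|\le2$ and unknown functions $q\ge0$ and $0\le g\le\omega$ satisfy:

1. $\mathbb E\,\omega q^2\le1$ and $\mathbb E\,\omega\,(|F+\Delta\cdot x-q|-\kappa a)_+\le\kappa a/n$.
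2. $\mathbb Eg=\varepsilon$. Wherever $g>0$, we have $q\ge a$ and $\Delta\cdot x\ge a/2$.
3. Either $t<2/n$, or $\mathbb E[g\,1\{\pi_t\ge\eta\}]\le\varepsilon/10$, where $\pi_s=\mathbb E[g\mid Y_s]$.

Then at cost $\tilde O(1+\varepsilon/t)$ we can guess $K\subset X$ with $\mu(K)\le L^{16}\varepsilon$ and $\mathbb E\,g1_K\ge L^{-6}\varepsilon$.

*Proof idea.* We keep a subspace that nearly contains the centered first moment of $g$. Contracting a third moment with a noisy copy of $\Delta$ halves its dimension, unless many points of $g$ have a long projection on it. In that case the points with long projections form $K$.

*Proof.* Note that $a\le6\sqrt n$ by condition 2. If $t<2/n$, guess $\theta\sim N(\Delta,\frac{a^2}{L^2n}I)$ at cost $\tilde O(1+\varepsilon n)$. With probability at least $1/2$, we have $|(\theta-\Delta)\cdot x|\le a/8$ outside mass $\varepsilon/2$. Then $K=\{\theta\cdot x\ge a/4\}$ works, by Chebyshev's inequality for $\Delta\cdot x$. Assume from now on the second alternative in condition 3.

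*The target vector.* Let $s$ be uniform in $[0,t]$. Call $(s,Y_s)$ a *cell*, and put
$$e=x-c_s,\qquad\chi=1\{\pi_s\le10\eta,\ |\Delta\cdot c_s|\le\kappa a\}.$$
Then $\Pr[\chi=0]\le\varepsilon/\eta+4/(\kappa a)^2=\tilde O(\varepsilon)$. Also
$$\mathbb E\,g(1-\chi)\le\mathbb E\,g1\{\pi_t\ge\eta\}+\eta\Pr[\pi_s>10\eta]+10\eta\Pr[|\Delta\cdot c_s|>\kappa a]\le\varepsilon/4.$$
So $v=\mathbb E[\chi ge]$ satisfies $\Delta\cdot v\ge\varepsilon a/4$, and therefore $\|v\|^2\ge\varepsilon/(64L^2)$.

For a subspace $U$ of dimension $D\ge1$, let $u$ be the projection of $x$ on $U$. Put $K_U=\{\|u\|^2>L^{-16}D/\varepsilon\}$. Then $\mu(K_U)\le L^{16}\varepsilon$.

**Claim.** If $\mathbb Eg1_{K_U}<L^{-6}\varepsilon$, then at cost $\tilde O(1+\varepsilon/t)$ we can guess $U_3\subset U$ of dimension more than $D/2$ on which the projection of $v$ has squared norm at most $CL^{-6}\varepsilon$.

Start with $U=\mathbb R^m$ and replace $U$ by $U\cap U_3^\perp$ while the claim applies. If we reached $U=\{0\}$, we would have $\|v\|^2\le CL^{-5}\varepsilon$, a contradiction. So some $K_U$ is the required set. It remains to prove the claim.

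*The third moment is small.* Let $h=\omega1_{X\setminus K_U}uu^T$. For a tuple $Q=(Q_j)$ of symmetric matrices on $U$, define the norm
$$\|Q\|_*=\sup\Big\{\sum_j\langle Q_j,A_j\rangle:\ A_j=A_j^T,\ \sum_jA_j^2\preceq I\Big\}.$$
Let $Q_j(s)=\mathbb E[e_jh\mid Y_s]$, choose adapted maximizers $A_j(s)$, and put $N=\int_0^t\sum_jA_j\,d\mathsf W_j$. Since $d\mathsf W=e\,ds+d\mathsf B$ and $\mathsf B$ is independent of $x$,
$$\int_0^t\mathbb E\|Q(s)\|_*\,ds=\mathbb E\langle h,N\rangle\le\mathbb E\big[\|u\|^2\|N\|\big]\le CD\sqrt{tL}.\tag{4}$$
The last step uses (3), $\mathbb E\|u\|^2=D$ and $\|u\|^2\le2n$.

*Sampling cells.* Draw $T=\lceil L^6/t\rceil$ independent cells. With probability $0.99$ only $\tilde O(\varepsilon T)$ of them have $\chi=0$, so all the values $\chi_i$ can be guessed at cost $\tilde O(1+\varepsilon/t)$. Write $\hat{\mathbb E}[\cdot]=T^{-1}\sum_i\chi_i\mathbb E[\,\cdot\mid\text{cell }i]$ and
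$$M=\hat{\mathbb E}\,uu^T,\qquad S=\hat{\mathbb E}\,qh\succeq0,\qquad\hat Q_j=\hat{\mathbb E}\,e_jh.$$
Cauchy–Schwarz gives $\mathbb E\operatorname{tr}(qh)\le DL^{-8}/\sqrt\varepsilon\le DL^{-7}a$. By Markov's inequality, (2) and (4), the following hold together with probability $0.9$:
$$\operatorname{tr}M\le CD,\qquad\operatorname{tr}S\le CDL^{-7}a,\qquad\|\hat Q\|_*\le D\rho,\quad\text{where }\rho=C\sqrt{L/t},$$
$$\hat{\mathbb E}g\le C\varepsilon,\qquad\hat{\mathbb E}g1_{K_U}\le CL^{-6}\varepsilon,\qquad T^{-1}\textstyle\sum_i\chi_i\pi_i^2\le C\eta\varepsilon,$$
$$\|\hat{\mathbb E}ge-v\|^2\le CL^{-6}\varepsilon,\qquad\hat{\mathbb E}\,\omega(|F+\Delta\cdot x-q|-\kappa a)_+\le C\kappa a/n.$$

*Three restrictions.* First, pass to $U_1\subset U$ of codimension at most $D/8$ on which $M\preceq CI$.

Second, suppose the compressions $Q'_j$ of $\hat Q_j$ to the current subspace satisfy $\|\sum_jQ_j'^2\|=r^2$. Taking $A_j=Q'_j/r$ gives $\operatorname{tr}\sum_jQ_j'^2\le rD\rho$. Deleting the at most $4D\rho/r$ eigenvectors with eigenvalue above $r^2/4$ at least halves $r$. Repeat until $r\le64\rho$. This gives $U_2\subset U_1$, at a further loss of at most $D/8$ dimensions.

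Third, guess $\theta\sim N(\Delta,L^{-16}a^2tI)$, at cost $\tilde O(1+\varepsilon/t)$. Compute the compression to $U_2$ of
$$Z=\hat{\mathbb E}Fh+\sum_j\theta_j\hat Q_j=S+\hat{\mathbb E}\big[(F+\Delta\cdot x-q-\Delta\cdot c_s)h\big]+\sum_j(\theta-\Delta)_j\hat Q_j.$$
On $U_2$ the middle term has norm at most $C\kappa a$. By (3), the last term has norm at most $CL^{-7}a$ with probability at least $1/2$. So $\|Z-S\|\le L^{-6}a$ there. Let $U_3$ be spanned by the eigenvectors of this compression with eigenvalue at most $3L^{-6}a$. Its codimension in $U_2$ is at most $L^6\operatorname{tr}S/a\le D/8$.

For a unit vector $z\in U_3$ we have $z^TSz\le4L^{-6}a$ and $z^TMz\le C$. Write $e=x-c_s$ and separate the points of $K_U$. Cauchy–Schwarz gives
$$|z\cdot\hat{\mathbb E}ge|\le\sqrt{\hat{\mathbb E}g\cdot z^TSz/a}+\sqrt{\hat{\mathbb E}g1_{K_U}\cdot z^TMz}+\sqrt{T^{-1}\textstyle\sum_i\chi_i\pi_i^2\cdot z^TMz}\le CL^{-3}\sqrt\varepsilon.$$
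The bound on $\hat{\mathbb E}ge-v$ completes the proof. ∎

## 4 Removing the upper scales

For $\tau>0$ put $R_\tau=\{|p|>\tau\}$. Let $\mathcal T$ be the set of powers of two in $[1/n,1/\sqrt n]$.

**Definition.** The level $\tau$ is *regular* if:

* **(R1)** $\mu(p<-\tau)\le\delta_0$.
* **(R2)** For all $t\in\mathcal T$, the event that $x\in R_\tau$ and $\Pr[R_\tau\mid Y_t]\ge\eta$ has probability at most $t\sqrt n$.
* **(R3)** The matrix $\mathbb E[1_{R_\tau}xx^T]$ has at most $\sqrt n$ eigenvalues above $\eta$.

The price of removing a point will be
$$\lambda_\tau(x)=\sqrt n+\sum_{t\in\mathcal T}t^{-1}\Pr\big[\Pr[R_\tau\mid Y_t]\ge\eta\ \big|\ x\big].$$

**Cores.** Draw a sample $\mathcal Y$ of $e^{6L}$ points from $\mu$. Let $\hat\mu$ be $\mu$ plus an extra atom of mass $e^{-10L}$ at each sample point, so the added mass is $\delta_0$. For weights $\omega$, or for a set, write
$$\Sigma_\omega=\int\omega\,xx^Td\hat\mu,\qquad\|f\|_\omega^2=\int\omega f^2d\hat\mu.$$
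For a function $\lambda$ and a set $W$, write $\lambda(W)=\int_W\lambda\,d\hat\mu$. For $A\subset\mathcal Y$ let
$$G(A)=X\cap\Big\{\sum_{y\in A}a_yy:\ \sum_ya_y^2\le1\Big\}.$$
We call $G=G(A)$ a *core* if $\Sigma_G$ has at most $\sqrt n$ eigenvalues below $1/2$. Its *height* is $\mathrm{ht}(G)=\max_G|p|$. If $(s_i,v_i)$ are the eigenpairs of $\Sigma_G$, put, for $x\in G$,
$$|x|_G^2=\sum_{s_i>0}\frac{(v_i\cdot x)^2}{s_i},\qquad\ell_G(x)=\sum_{0<s_i<1/2}\frac{(v_i\cdot x)^2}{s_i}.$$
Then $\int_G|x|_G^2\,d\hat\mu\le n$ and $\ell_G(G)\le\sqrt n$. Moreover, for every linear form $f$,
$$1/2\le|x|_G\le e^{5L},\qquad|f(x)|\le\|f\|_G\,|x|_G.\tag{5}$$
The upper bound on $|x|_G$ is the reason for the extra atoms.

**Theorem 5.** Let $\tau$ be regular. At cost $\tilde O(\sqrt n)$ we can guess

1. a core of height at most $\Lambda^4\tau$, and
2. a core of height at most $\Lambda^6\tau$ that contains $\{|p|\le\Lambda^5\tau\}$ up to $\mu$-mass $\delta_0/4$.

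### 4.1 A bounded range of scales

**Lemma 6.** Let $\tau$ satisfy (R1), let $G$ be a core, and put $\sigma=\|p\|_G$. Let $\gamma\in[e^{-L^3},1/2]$ satisfy $\gamma\sigma\ge e^L\tau$. Put
$$W^+=\big\{x\in G:\ |p(x)|\ge\gamma\sigma|x|_G/(10\sqrt n)\big\}\subset R_\tau,$$
and let $b\ge\max\{1,\lambda_\tau(W^+)+\ell_G(W^+)\}$. At cost $\tilde O(b)$ we can guess one of the following.

* **(a)** Weights $0\le\omega\le1_G$ and a form $\hat f$ with $\|p\|_\omega\le\gamma\sigma$ and $\|\hat f-p/\sigma\|_G\le3\gamma$. In addition, $\Sigma_\omega\succeq\Sigma_G/2$ on a subspace of codimension $\tilde O(b)$.
* **(b)** Forms $f_1,\dots,f_r$, orthonormal for $\|\cdot\|_G$, with $r\ge b/\eta$ and $\sum_i\|f_i\|_{W^+}^2>20\eta r$.

*Proof.* We work in the span of $G$, starting from $\omega=1_G$. Each round either gives (b) or decreases $\omega$ so that $\|p\|_\omega^2$ is multiplied by at most $1-L^{-8}/2$. The matrix removed from $\Sigma_\omega$ in a round will have fewer than $b/\eta$ eigenvalues above $L^{-13}$, relative to $\Sigma_G$.

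After at most $L^{12}$ rounds, $\|p\|_\omega\le\gamma\sigma$. Throughout, $\Sigma_\omega\succeq\Sigma_G/2$ in codimension $\tilde O(b)$. Write $p=p_1+p_2$, where $p_2$ is the component along the eigenvectors of $\Sigma_\omega$ relative to $\Sigma_G$ with eigenvalue below $1/2$. Then $\|p_1\|_G\le\sqrt2\|p\|_\omega$. At the end we obtain $\hat f$ by guessing $p_2/\sigma$ from a $\gamma$-net in dimension $\tilde O(b)$. This gives (a).

We describe one round. Normalize $\|p\|_\omega=1$, so that $\gamma\sigma<1$ and $\tau\le e^{-L}$. Split $p_1=\Delta+p_3$, where $p_3$ lies along the eigenvalues of $\Sigma_G$ below $1/2$. Then $\|\Delta\|\le2$, $\|p_2\|_\omega\le1$ and $\|p_3\|_G\le\sqrt2$. Using orthonormal bases for the last two norms, we get on the support of $\omega$
$$p(x)=\Delta\cdot x+z\cdot\phi(x),\qquad\|z\|\le2,\qquad\|z\cdot\phi\|_\omega\le4,$$
where the map $\phi$ is known. Put $\ell=\|\phi\|^2$. Then $\int\omega\ell\,d\hat\mu\le2n$ and $\int_{W^+}\omega\ell\,d\hat\mu=\tilde O(b)$.

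We will find a known measure $\nu=\varrho\,\omega\hat\mu$ and a known set $K\subset\{\varrho>0\}$ such that, for some $a$ and some $W'\subset K\cap W^+$,
$$p^2\ge a^2\varrho\ \text{ on }W',\qquad a^2\nu(W')\ge L^{-8},\qquad\nu(W')\ge L^{-23}\nu(K).\tag{6}$$
The points outside $W^+$ contribute at most $1/100$ to $\|p\|_\omega^2$. So one of two cases holds.

*Case 1: the points of $W^+$ with $|z\cdot\phi|\ge|p|/4$ contribute at least $1/3$.* Take $\varrho=\ell$. On these points $|p|\le8\sqrt\ell$, and those with $|p|<\sqrt{\ell/100n}$ contribute at most $1/50$. Hence a dyadic class $W_1$ of them, on which $|p|/\sqrt\ell\in[a,2a)$, has $a^2\nu(W_1)\ge L^{-2}$.

Guess $\hat z\sim N(z,a^2L^{-2}I)$. The cost is $\tilde O(1+\nu(W_1))=\tilde O(b)$. With probability at least $1/2$, we have $|(\hat z-z)\cdot\phi|\le a\sqrt\ell/16$ outside $\nu$-mass $\nu(W_1)/2$. Then $K=\{\ell>0,\ |\hat z\cdot\phi|\ge a\sqrt\ell/8\}$ contains half of $W_1$, and $\nu(K)\le C/a^2+\nu(W_1)$. This gives (6).

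*Case 2: the other points of $W^+$ contribute at least $1/3$.* Take $\varrho=1$. On these points $|p|\le\frac43|\Delta\cdot x|\le4\sqrt n$. The extra atoms and the points with $p<1/4$ contribute at most $1/12$, by (R1). So a dyadic class $W_1$, on which $p\in[a,2a)$ with $a\ge1/4$, has $a^2\mathbb E\,\omega1_{W_1}\ge1/(16L)$.

Let $\ell_0\ge1$ be the least power of two that is at least twice the $\omega\mu$-average of $\ell$ on $W_1$. Then $\ell_0=O(n^2L)$ and $\ell_0/a^2=\tilde O(b)$. Put $\omega'=\omega1\{\ell\le\ell_0\}$. Let $g$ be $\omega'1_{W_1}$, scaled down by less than a factor 2 so that $\varepsilon=\mathbb Eg$ is a power of two. Then $\varepsilon a^2\ge L^{-2}$.

Guess $\hat z\sim N(z,\frac{\kappa^2a^2}{L^2\ell_0}I)$ at cost $\tilde O(b)$. We apply Lemma 4 with $\omega'$, $F=\hat z\cdot\phi$ and $q=p_+$. Here
$$F+\Delta\cdot x-q=(\hat z-z)\cdot\phi-p_-.$$
On the support of $\omega'$, the first term has standard deviation at most $\kappa a/L$. The second is at most $e^{-L}$ outside mass $\delta_0$, and is always $O(nL)$. So condition 1 holds with probability at least $1/2$. Condition 2 is immediate.

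Let $t\in\mathcal T$ be largest with $\mathbb E[g1\{\Pr[R_\tau\mid Y_t]\ge\eta\}]\le\varepsilon/10$, and let $t=\min\mathcal T$ if there is none. Condition 3 holds because $g\le1_{R_\tau}$. Either $t=\max\mathcal T$, or the inequality fails at $t$ or $2t$. In each case $\varepsilon/t\le20\lambda_\tau(W_1)\le20b$. So Lemma 4 gives (6) at cost $\tilde O(b)$.

*Filtering.* Start from $\psi=1_K$. Suppose $\Sigma_{\omega\psi}$ has $r\ge b/\eta$ eigenvalues above $L^{-13}$ relative to $\Sigma_G$, with orthonormal eigenvectors $f_i$. Put $s=\sum_if_i^2/\varrho$ and multiply $\psi$ by $1-s/\max s$, where the maximum is over the support of $\omega\psi$. Each step deletes a point, so the loop ends. We then replace $\omega$ by $\omega(1-\psi)$. If $\int_{W'}\psi\,d\nu\ge\nu(W')/2$, the round has made the promised progress.

Otherwise $W'$ accounts for at least a fraction $L^{-23}/2$ of the $\nu$-mass lost in the loop. Choose a step with probability proportional to the mass lost in it. With probability at least $L^{-23}/4$, the set $W'$ accounts for at least a fraction $L^{-23}/4$ of that loss. For such a step, $\sum_i\|f_i\|^2_{W^+}\ge L^{-36}r/4>20\eta r$. This is (b). ∎

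For the rest of this section fix a regular $\tau$. Let $\Pi$ project on the eigenvectors counted in (R3), and put
$$\lambda(x)=\lambda_\tau(x)+\|\Pi x\|^2.$$
By (R2) and (R3),
$$\lambda(R_\tau)\le L\sqrt n.\tag{7}$$
If $W\subset G\cap R_\tau$ and $f_1,\dots,f_r$ are orthonormal for $\|\cdot\|_G$, then
$$\sum_i\|f_i\|_W^2\le6\big(\lambda(W)+\ell_G(W)\big)+12\eta r.\tag{8}$$
To see this, split $f_i=f_i'+f_i''$ along the eigenvalues of $\Sigma_G$ below and above $1/2$. Then $f_i(x)=f_i'(x)+f_i''(\Pi x)+f_i''(x-\Pi x)$. We have $\sum_if_i'(x)^2\le\ell_G(x)$ and $\sum_if_i''(\Pi x)^2\le2\|\Pi x\|^2$. The square of each third term has integral at most $4\eta$ over $R_\tau$.

In particular, outcome (b) is impossible when $b\ge\lambda(W^+)+\ell_G(W^+)$. The next lemma describes a set of high points at a cost proportional to the weight of that same set.

**Lemma 7.** Let $G$ be a core with $\mathrm{ht}(G)\ge\Lambda\tau_1$, where $\tau_1\ge\tau$. For some power of two $b\in[1,4L\sqrt n]$, we can guess at cost $\tilde O(b)$ a set $W\subset G\cap R_{\tau_1}$ with $\lambda(W)+\ell_G(W)\ge b/20$.

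*Proof.* Let $\sigma=\|p\|_G$. For $1\le j\le2L+1$ put
$$W_j=\{x\in G:|p|\ge e^{-jL}\sigma|x|_G\},\qquad b_j=\lambda(W_j)+\ell_G(W_j).$$
By (5), all these sets lie in $R_{\tau_1}$, so $b_j\le2L\sqrt n$. The set $W_1$ carries at least half of $\|p\|_G^2$, so (8) with $r=1$ gives $b_1\ge1/20$. Hence $b_{j+1}\le2b_j$ for some $j\le2L$.

Apply Lemma 6 with $\gamma=e^{-jL}/10$, and with $b$ the least power of two that is at least $\max\{1,b_{j+1}\}$. Then $b\le20b_j$. Since $W^+\subset W_{j+1}$, we get outcome (a). By (5), the set $W=\{x\in G:|\hat f(x)|\ge e^{-jL}|x|_G/2\}$ lies between $W_j$ and $W_{j+1}$. ∎

### 4.2 Keeping the list short

**Lemma 8.** Given a list $\mathcal L$ of $e^{\tilde O(\sqrt n)}$ cores, we can compute a sublist of size at most $\exp(L^C\sqrt n)$, where $C$ does not depend on the bound for $|\mathcal L|$. With probability at least $1-e^{-20L}$ it contains a core of height less than
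$$\Lambda\max\{\tau,\ \min_{G\in\mathcal L}\mathrm{ht}(G)\}.$$

*Proof.* We use only that $\log|\mathcal L|\le e^L$. For each $G\in\mathcal L$ and each $b$, repeat the procedure of Lemma 7 to get a family $\mathcal W_b(G)$ of at most $\exp(bL^{C_1})$ subsets of $G$. For a suitable absolute $C_1$, with the stated probability, every $G$ to which that lemma applies has a successful outcome in one of its families.

*Labels.* We give each $G$ a label $T(G)\subset G$ that meets every $W\in\mathcal W_b(G)$ with $\ell_G(W)\ge b/40$, for every $b$. Draw a Poisson process on $X\times[0,e^{10L}]$ with intensity $L^{C_1+2}\hat\mu\otimes\mathrm{Leb}$. Let $T(G)$ consist of the $x\in G$ for which the process has a point $(x,s)$ with $s\le\ell_G(x)$.

A given $W$ is missed with probability at most $\exp(-bL^{C_1+2}/40)$. So with probability at least $1/2$ the label is valid, the process has $e^{O(L)}$ points, and $|T(G)|=\tilde O(\sqrt n)$. These conditions can be checked. After $e^{O(L)}$ independent processes, all cores have valid labels with overwhelming probability. There are only $e^{\tilde O(\sqrt n)}$ distinct labels.

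*A search tree.* For each label, start with the list of cores that carry it. At a node, keep an arbitrary core $G$ of the current list. For each $b$ and each $W\in\mathcal W_b(G)$, create a child whose list consists of the current cores disjoint from $W$. Discard empty lists, and discard branches on which the sum of the values $b$ exceeds $40L\sqrt n$. In total we keep at most $\exp(L^C\sqrt n)$ cores.

Let $G^*$ have minimum height, and put $\tau_1=\max\{\tau,\mathrm{ht}(G^*)\}$. Start at the root for $T(G^*)$. If the kept core $G$ has height at least $\Lambda\tau_1$, take a successful $W\in\mathcal W_b(G)$. Since $W\subset R_{\tau_1}$, it is disjoint from $G^*$. In particular it misses $T(G^*)=T(G)$. Thus $\ell_G(W)<b/40$, and so $\lambda(W)\ge b/40$. Move to this child, whose list still contains $G^*$.

The sets $W$ on this path are pairwise disjoint, since each lies in a core that avoids the earlier ones. They all lie in $R_\tau$. By (7), their values $b$ sum to at most $40L\sqrt n$. So the path is never discarded, and it must end at a kept core of height less than $\Lambda\tau_1$. ∎

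### 4.3 Proof of Theorem 5

Fix a level $s$. Among independent points from $\mu$, the leverage scores of those in $\{|p|\le s\}$ sum to at most $n$. A point outside the ellipsoid generated by the others has leverage above $1/2$. By exchangeability, the set
$$\{|p|\le s\}\setminus G(\mathcal Y\cap\{|p|\le s\})$$
has expected mass at most $2ne^{-6L}$. With probability $0.9$ its mass is at most $\delta_0/4$ for both $s=\tau$ and $s=\Lambda^5\tau$. Assume this. By (R3), $G(A)$ is then a core whenever $A\supset\mathcal Y\cap\{|p|\le\tau\}$.

*Rebuilding a core.* Suppose we know weights $\omega$ such that $\Sigma_\omega$ has $\tilde O(\sqrt n)$ eigenvalues below $1/4$, and $\|p\|_\omega\le s$ for some $s\ge\tau$. Let $f$ be the component of $p$ in the known span of those eigenvectors. Then $\|p-f\|\le2s$. So $A=\{y\in\mathcal Y:|f(y)|\le4\sqrt n\,s\}$ satisfies
$$\mathcal Y\cap\{|p|\le s\}\subset A\subset\{|p|\le7\sqrt n\,s\}.$$
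Thus $G(A)$ is a core of height at most $e^{4L}s$. Slabs in dimension $\tilde O(\sqrt n)$ cut out $e^{\tilde O(\sqrt n)}$ subsets of $\mathcal Y$, and these can be listed by linear programming. So $A$ costs $\tilde O(\sqrt n)$.

*Descending.* Let $G$ be a core of height at least $\Lambda^3\tau$. Apply Lemma 6 with $\gamma=\Lambda^{-2}$ and $b=2L\sqrt n$. By (7) and (8) we get outcome (a). Rebuilding gives a core of height at most $\mathrm{ht}(G)/(2\Lambda)$, at total cost $\tilde O(\sqrt n)$.

Start with the list $\{G(\mathcal Y)\}$. In each round, run this descent $e^{\tilde O(\sqrt n)}$ times from every member, add all resulting cores to the list, and apply Lemma 8. With probability $1-2e^{-20L}$, a round halves the minimum height if it was at least $\Lambda^3\tau$, and otherwise leaves it below $\Lambda^4\tau$.

The height of $G(A)$ is within a factor $e^{3L}$ of $\max_A|p|$, which takes at most $e^{6L}$ nonzero values. So $e^{12L}$ rounds suffice, whatever the range of $p$. Guessing a member of the final list proves part 1. Rebuilding from it with $s=\Lambda^5\tau$ proves part 2. ∎

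## 5 Forms with a bounded range

Call $f$ a *cut* if $f\ge0$ on $P$. Put $H=\Lambda^7$.

**Lemma 9.** Let $\nu_0$ be a known distribution on whose support $|p|\le H$. At cost $\tilde O(\sqrt n)$ we can do the following.

1. If $\mathbb E_{\nu_0}p_-^2\ge H^{-3}$, guess a cut $f$ with $\nu_0(f<0)\ge e^{-\tilde O(\sqrt n)}$.
2. If $\beta>0$ and $u(\nu_0)\ge1+\eta/32$, where $u(\nu)=\nu(B)/\beta+\nu(|p|>1)/4$, guess either such a cut or a distribution $\nu\le e^{\tilde O(\sqrt n)}\nu_0$ with $\nu(B)\ge(1+\eta/64)\beta$.

*Proof.* We use $\tilde O(\sqrt n)$ steps $\nu\mapsto\nu'\propto(1+\psi)\nu$ with $|\psi|\le1/2$, each of cost $\tilde O(1)$. At each step whiten $\nu$, and put
$$s=\mathbb Ep^2,\qquad a=\mathbb Ep_-^2,\qquad E=\{\|x\|\le10\sqrt n\}.$$
Then $\nu(E^c)\le1/100$. There are two kinds of step.

A *split* uses $\psi=\pm\frac121_{E^c}$. We use it when $E^c$ carries at least half of $s$.

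Otherwise we use a *tilt*. Add a coordinate to each $x\in E$ to get a vector $\tilde x$ of length $100\sqrt n$. For a Gaussian vector $\theta$, let $\psi=\frac121_E\operatorname{sign}(\theta\cdot\tilde x)$. Conditioned on $\theta\cdot(p,0)\le0$, the arcsine formula gives
$$\mathbb E_\theta\psi=-\frac{\varphi}{100\pi\sqrt{ns}},\qquad\varphi=\vartheta p1_E,\qquad\vartheta(x)\in[1,1.01].$$
Suppose $\mathbb E|h|\le4$ and $-\mathrm{Cov}(h,\varphi)\ge\rho\sqrt s$. Since $\mathrm{Cov}(h,\psi)$ is bounded, with probability at least $c\rho/\sqrt n$ we get
$$\mathbb E_{\nu'}h-\mathbb E_\nu h\ge c\rho/\sqrt n.\tag{9}$$

*Part 1.* The potential $\Phi=a^2/s$ starts at least at $H^{-8}$ and never exceeds $H^2$. We stop when $\mathbb E\,p1_E\le-\sqrt s/10$.

For a split, let $r_a,r_s,r_1$ be the fractions of $a$, $s$ and the total mass on $E^c$. With $\zeta=\pm\frac12$, the potential is multiplied by
$$\frac{(1+\zeta r_a)^2}{(1+\zeta r_s)(1+\zeta r_1)}.$$
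Choose the sign so that $2\zeta r_a\ge\zeta(r_s+r_1)$. Since $r_s-r_1\ge0.49$, the factor is at least $1+c$.

For a tilt, take $h=2p_-^2/a-p^2/s$. Then
$$-\mathrm{Cov}(h,\varphi)\ge\mathbb E\varphi+\mathbb E|\varphi|p^2/s\ge(-0.11+2^{-3/2})\sqrt s.$$
By (9) and convexity, $\Phi$ grows by a factor $1+c/\sqrt n$.

So we stop within $\tilde O(\sqrt n)$ steps. Then solve a linear program for a cut $f$ with $\mathbb E\,f1_E\le-1/10$ whose whitened coordinates lie in $[-1,1]$. The form $p/\sqrt s$ is feasible. Any solution has $\mathbb Ef^2\le n$, and hence $\nu(f<0)\ge1/(100n)$.

*Part 2.* Put $\varepsilon=\eta/32$ and $\xi=\varepsilon/(4\log(3H^2/\varepsilon))$. We stop when $\nu(B)\ge(1+\varepsilon/2)\beta$, and switch to part 1 if $a\ge H^{-3}$. Until then we increase $\Psi=u-\xi\log s$.

Before stopping we have $u\le2$ and $s\ge\nu(|p|>1)\ge4(u-1-\varepsilon/2)$. We claim that $u\ge1+3\varepsilon/4$ and $s\ge\varepsilon$ persist. A step leaves $s\ge\varepsilon/3$. Since $\Psi$ has increased, $u\ge1+\varepsilon-\xi\log(3H^2/\varepsilon)=1+3\varepsilon/4$, and so $s\ge\varepsilon$ again. In particular $\Psi$ stays in an interval of bounded length.

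The two outcomes of a split average to $\nu$. With the same weights, the average of $\log(s/s')$ is the relative entropy of $(1\pm r_1/2)/2$ with respect to $(1\pm r_s/2)/2$. This is at least $c$, so one outcome increases $\Psi$ by $c\xi$.

For a tilt, take $h=1_B/\beta+\frac141_{\{|p|>1\}}-\xi p^2/s$. We have $1\le\mathbb Eh\le2$ and $a<H^{-3}$. Therefore
$$-\mathrm{Cov}(h,\varphi)\ge\tfrac34\mathbb E\varphi_++\frac\xi s\,\mathbb E\varphi_+p^2-3\sqrt a-\frac{2Ha}s\ge\tfrac12\sqrt{\xi s}.$$
The last step uses $\mathbb E\varphi_+\cdot\mathbb E\varphi_+p^2\ge(s/2-a)^2$. By (9) and convexity, $\Psi$ increases by $c\sqrt{\xi/n}$. So we stop within $\tilde O(\sqrt n)$ steps. ∎

## 6 Putting things together

**Proposition 10.** Let $\mu$ satisfy (1), with $\beta=\mu(B)\ge\alpha/2$. We can guess one of the following.

* At cost $\tilde O(\sqrt n)$, a cut $f$ with $\mu(f<0)\ge e^{-\tilde O(\sqrt n)}$.
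* For some $\gamma\in[L^{-C}/\sqrt n,1]$, at cost $\tilde O(\gamma\sqrt n)$, a distribution $\nu\le e^{\tilde O(\gamma\sqrt n)}\mu$ with $\nu(B)\ge(1+\gamma)\beta$.

*Proof.* Small levels violate (R1), so there is a least regular level $\tau>0$. The set $R^*=\{|p|\ge\tau\}$ equals $R_s$ for $s$ slightly below $\tau$, and these levels are not regular. Put $\tau'=\tau/\Lambda$ and $R'=R_{\tau'}$. The procedure first guesses which case below holds, and invokes Theorem 5 only if that case needs a core.

*Case 0: $\mu(p<-\Lambda^5\tau)\ge\delta_0/2$.* Take the core from Theorem 5(1), and normalize $\Lambda^4\tau=1$. Let $V$ be spanned by the eigenvectors of $\Sigma_G$ with eigenvalue below $1/2$, so $\dim V\le\sqrt n$. Guess $C\sqrt n$ independent points from $\mu$ conditioned on $p<-\Lambda$. Find a cut $f$ that is at most $-\Lambda$ on these points and whose coordinates in $V^\perp$ lie in $[-2,2]$. The form $p$ is feasible.

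The $V^\perp$-component of $f$ is at most $3n$ in absolute value on $X$. So its $V$-component is at most $3n-\Lambda$ on the guessed points. By the $\epsilon$-net theorem for halfspaces in $V$ [HW87], with probability at least $1/2$ this also holds on half of the conditioned measure. There $f<0$.

In the remaining cases, let $G$ be the core from Theorem 5(2). Then $\mu(B\setminus G)\le3\delta_0/4$, and $|p|\le H\tau'$ on $G$. We apply Lemma 9 to $p/\tau'$.

Call a distribution $\nu$ *useful* if
$$\nu(B)/\beta+\nu(R')/4\ge1+\eta/16\qquad\text{and}\qquad\nu(B\setminus G)\le\eta\beta/100.$$
After conditioning a useful $\nu$ on $G$, the first quantity is still at least $1+\eta/32$. So it suffices to guess a useful $\nu\le e^{\tilde O(\sqrt n)}\mu$ at cost $\tilde O(\sqrt n)$. Lemma 9(2) then finishes, with $\gamma=\eta/64$.

*Case 1: $\tau'$ violates (R1).* Then $\mu(G\cap\{p<-\tau'\})\ge\delta_0/4$. Apply Lemma 9(1) to $\mu$ conditioned on $G$.

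*Case 2: $\tau'$ violates (R2) at $t$.* Call $Y=Y_t$ *heavy* if $\Pr[R'\mid Y]\ge\eta$. This has probability at least $d=t\sqrt n$. Let $\nu_Y$ be the posterior conditioned on the points where its density with respect to $\mu$ is at most $\exp(2tn+L^2)$.

This discards joint probability at most $2e^{-L^2/2}$. Indeed, $x\cdot Y-t\|x\|^2/2$ exceeds $2tn+L^2/2$ with probability at most $e^{-L^2/2}$. The normalizer is the density of $Y$ with respect to $N(0,tI)$, so it is below $e^{-L^2/2}$ with at most the same probability. By Markov's inequality, outside a set of $Y$ of probability $e^{-3L}$, the discarded mass is at most $e^{-L^2/4}$ and $\nu_Y(B\setminus G)\le\eta\beta/100$.

Suppose the heavy $Y$ with $\Pr[B\mid Y]\ge(1-\eta/8)\beta$ have probability at least $d/2$. Then we can guess a useful $\nu_Y$. Otherwise
$$\mathbb E(\Pr[B\mid Y]-\beta)_+=\mathbb E(\beta-\Pr[B\mid Y])_+\ge d\eta\beta/16.$$
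So at cost $O(L)$ we guess $Y$ with $\nu_Y(B)\ge(1+\gamma)\beta$, where $\gamma=d\eta/40$. This needs no core, and $2tn+L^2=\tilde O(\gamma\sqrt n)$.

*Case 3: $\tau'$ satisfies (R1) and (R2).* These two conditions persist at higher levels, so $R^*$ violates (R3). We first guess an orthogonal projection $\Pi'$ of rank $r\ge\sqrt n$ with
$$\mathbb E\,1_{R'}\|\Pi'x\|^2\ge\eta r/2.\tag{10}$$
Let $\sigma=\|p\|_G$. Apply Lemma 6 at level $\tau'$, with $b=2L\sqrt n$ and $\gamma\sigma\in[\tau e^{-6L}/2,\tau e^{-6L}]$.

In outcome (a), $\sigma\hat f$ is within $\tau/10$ of $p$ on $G$, by (5). Threshold $|\hat f|$ and add $X\setminus G$. This gives a known set $\hat R\supset R^*$ with $\mu(\hat R\setminus R')\le\delta_0$. (If $\sigma<2\tau e^{-6L}$, skip Lemma 6 and take $\hat R=X\setminus G$.) Let $\Pi'$ project on the eigenvectors of $\mathbb E1_{\hat R}xx^T$ with eigenvalue above $\eta$.

In outcome (b) we have $r'\ge2L\sqrt n/\eta$ forms. Intersect their span with the eigenspace where $\Sigma_G\succeq I/2$, and let $\Pi'$ project on the intersection. At most $\sqrt n$ dimensions are lost, so the sum in (b) remains above $19\eta r'$. On this subspace $\|f\|^2\le2\|f\|_G^2$, which gives (10).

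Let $S=\mathbb E[xx^T\mid B]$. If $\operatorname{tr}\Pi'S\ge(1-\eta/16)r$, then $\nu=\|\Pi'x\|^2\mu/r$ is useful, by (10).

This can fail only if $J=\|S-I\|_F^2\ge\eta^2\sqrt n/256$. In that situation we skip the core and $\Pi'$ altogether. For $y\in B$ put $\nu_y=(x\cdot y)^2\mu/\|y\|^2$. Average over $y\in B$ with weights $\mu(y)\|y\|^2$. By (1), the average of $\nu_y(B)/\beta$ is
$$\frac{\|S\|_F^2}{\operatorname{tr}S}=1+\frac{J+\operatorname{tr}S-m}{\operatorname{tr}S}\ge1+\frac J{4n}.$$
So at cost $O(L)$ we guess $y$ with gain $\gamma=c\eta^2/\sqrt n$. Finally, $\nu_y\le2n\mu$. ∎

*Proof of Theorem 2.* Starting from $\mu_0$, alternate Lemma 3 and Proposition 10 until a cut is produced. The loss $\delta_0$ in Lemma 3 is negligible next to each gain. Since the mass of $B$ never exceeds 1, the gains $\gamma$ on a successful run sum to $O(L)$. Thus the total cost is $\tilde O(\sqrt n)$, and the last distribution is at most $e^{\tilde O(\sqrt n)}\mu_0$. So the cut is negative on $\mu_0$-mass $e^{-\tilde O(\sqrt n)}$. A proposed cut can be checked directly. Repeat the whole procedure $e^{\tilde O(\sqrt n)}$ times and return the best one. ∎

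*Proof of Theorem 1.* Draw $N$ examples and let $P$ be the positive ones. Among any set of negative examples, some target halfspace misses at least a $1/k$ fraction. Apply Theorem 2 with $\alpha=1/k$, repeating it to amplify the success probability. Delete the negative examples that are cut off, and continue with the rest. We obtain an intersection of $O(\Gamma\log N)$ halfspaces consistent with the sample.

Intersections of $j$ halfspaces have VC dimension $O(nj\log(2j))$. By [BEHW89], a sample of size $N=\mathrm{poly}(\Gamma,1/\epsilon,\log(1/\delta))$ therefore gives error at most $\epsilon$ with probability at least $1-\delta$. ∎
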